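# A CYCLIC LEVENBERG-MARQUARDT METHOD FOR RANDOM PHASE RETRIEVAL: DIMENSION-FREE R-QUADRATIC CONVERGENCE FROM $O(n)$ MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Levenberg-Marquardt (LM) method for recovering a fixed $n$-dimensional signal from $m$ noiseless intensity measurements. The data are split once into a constant number of blocks, and the LM steps of a cycle omit these blocks in turn. Assume that the sampling vectors have independent sub-Gaussian coordinates with bounded densities, and that $m/n$ is bounded and exceeds $2$ (complex case) or $1$ (real case) by a fixed margin. We prove that, with high probability, $k$ cycles reduce the relative error below $2^{-2^k}$ from every point of a ball around the signal whose relative radius does not depend on $n$. The ratios $2$ and $1$ cannot be lowered. For complex Gaussian measurements with a sufficiently large constant ratio $m/n$, two blocks and any start of relative error at most $1/8$ suffice. In that model, a spectral initialization followed by $2\log_2\log_2(1/\varepsilon)+O(1)$ linear systems gives relative accuracy $\varepsilon$. In contrast, for $2n\le m\le n^{4/3}$ Gaussian measurements, the usual full-data LM method can converge only linearly, at best, during order $\log n$ steps for which its iterates stay bounded, however it is damped.

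**Key words.** Phase retrieval, Levenberg-Marquardt method, quadratic convergence, sample complexity, leave-out analysis

**AMS subject classification.** 49N30, 60B20, 65K05, 90C26, 94A20

## 1. Introduction.

Phase retrieval asks for a vector $x\in\mathbb F^n$, with $\mathbb F=\mathbb R$ or $\mathbb C$, given the numbers

$$y_r=|a_r^*x|^2,\qquad r=1,\dots,m,\tag{1.1}$$

and the sampling vectors $a_r\in\mathbb F^n$. A standard approach is the nonlinear least squares model

$$\min_{z\in\mathbb F^n}\ f(z)=\frac1{2m}\sum_{r=1}^m\big(|a_r^*z|^2-y_r\big)^2.\tag{1.2}$$

For Gaussian sampling vectors, the Wirtinger flow of Candès, Li and Soltanolkotabi [2] converges linearly from a spectral initial point when $m\ge Cn\log n$. Truncated variants need only $m\ge Cn$ [5, 17]. Ma, Liu and Wen [13] analyzed an LM method for (1.2) with $m\ge Cn\log n$. Their theorem gives linear convergence, at a rate that deteriorates with $n$, from any point of relative error at most $1/8$. It gives quadratic convergence, with a constant of order $\sqrt n$, once the relative error is of order $n^{-1/2}$.

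Several works have reduced the influence of the dimension on second-order methods. Gao and Xu [8] proved quadratic convergence of the Gauss-Newton (GN) method for real signals, using fresh data in every step. This costs $O(n\log n\,\log\log(1/\varepsilon))$ measurements for accuracy $\varepsilon$. Huang [9] treated complex signals with fixed data. Along the trajectory issued from the spectral initial point, he showed that the relative errors obey $d_{k+1}\le2d_k^2+\epsilon_0d_k$ if $m\ge C\epsilon_0^{-4}n\log^3n$. For a fixed polylogarithmic number of coded diffraction patterns, Huang and Wang [10] obtained $O(\log n+\log\log(1/\varepsilon))$ GN steps. Duchi and Ruan [6] reached $O(\log\log(1/\varepsilon))$ iterations with $m\ge Cn$ by replacing (1.2) with an $\ell_1$ loss. Each of their iterations solves a nonsmooth convex program instead of a linear system.

Our main contribution is to remove the dimension from the convergence theorem of [13] while keeping its loss and its linear system. We split the measurements once into $B$ blocks and omit one block in each step, cyclically. The damping parameter may be any number between zero and the mean absolute residual. For a fixed signal and noiseless data, we prove the following statements with high probability.

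1. If $m/n$ is bounded and stays above $2$ in the complex case, or above $1$ in the real case, a constant number of blocks gives the error bound $2^{-2^k}$ after $k$ cycles. This holds for all initial points in a ball whose radius is independent of $n$. The sampling vectors may have any independent, centered and normalized sub-Gaussian coordinates with bounded densities. Below these ratios the signal is not even locally unique.
2. In the complex Gaussian model, two blocks and $m=c_0n$ measurements suffice on the whole ball of relative radius $1/8$ considered in [13]. The number of linear systems is $2\log_2\log_2(1/\varepsilon)+O(1)$.
3. Some change of the method is necessary. In the complex Gaussian model with $2n\le m\le n^{4/3}$, the full-data LM method has no dimension-free superlinear bound on any ball of fixed radius, whatever the damping.

To our knowledge, this is the first guarantee of $O(\log\log(1/\varepsilon))$ LM or GN linear systems, with no dependence on $n$, from a fixed set of $O(n)$ measurements. We count linear systems and make no claim of fewer arithmetic operations than first-order methods. Unlike [6], we do not treat outliers.

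The obstacle to fast convergence is an error $h$ for which a few of the numbers $|a_r^*h|$ are very large. We show that an LM step removes such large entries from the omitted block and creates essentially no new ones elsewhere. After $B-1$ steps, the data used by the last step are therefore free of them.

Cycling LM steps through groups of equations goes back to the LM-Kaczmarz method for ill-posed problems [1]. Damping by the residual is due to [18, 7]. Our analysis builds on the leave-one-out technique [14, 9], but it omits sets of measurements within a single step and is uniform over the current point. A separation of the measurements with large $|a_r^*h|$ also appears in [10], and the effect of errors aligned with one sampling vector is studied in [12]. We also use the sorting argument of [3] and a small-ball and net argument as in [11].

Section 2 fixes the notation and recalls the result of [13]. Section 3 describes the method, and Section 4 proves the main theorem. Inexact steps are treated in Section 5 and lower bounds in Section 6.

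## 2. Preliminary.

### 2.1. Problem Statement.

Let $\beta=1$ if $\mathbb F=\mathbb R$ and $\beta=2$ if $\mathbb F=\mathbb C$. Let $n\ge2$ and $\Lambda=m/n$.

**ASSUMPTION 2.1.** *The signal $x\ne0$ is fixed and (1.1) holds exactly. The $\beta mn$ real coordinates of $a_1,\dots,a_m$ are independent, with mean $0$ and variance $1/\beta$. Their sub-Gaussian norms and their densities are bounded by $K$.*

The *Gaussian model* is the special case $\mathbb F=\mathbb C$, $a_r\sim\mathcal N(0,I/2)+i\mathcal N(0,I/2)$.

We regard $\mathbb F^n$ as a real Euclidean space with $\langle u,w\rangle=\operatorname{Re}(u^*w)$, and put

$$\mathbf{dist}(z,x)=\min_{\omega\in\mathbb F,\,|\omega|=1}\|z-\omega x\|,\qquad H_z=\{w\in\mathbb F^n:\operatorname{Im}(z^*w)=0\}.$$

The matrix $A$ has rows $a_r^*$. Operations on vectors of length $m$ act entrywise. For $T\subset[m]=\{1,\dots,m\}$ we use the normalized seminorm

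$$\|v\|_T=\Big(\frac1m\sum_{r\in T}|v_r|^2\Big)^{1/2}$$

and the associated form $\langle\cdot,\cdot\rangle_T$. At a point $z$, with $\zeta=Az$, define

$$R(z)=|\zeta|^2-y,\qquad J_zw=2\operatorname{Re}(\bar\zeta\,Aw),\qquad D_Tv=\frac1m\sum_{r\in T}v_r\zeta_ra_r\quad(v\in\mathbb R^m).$$

Then $D_Tv\in H_z$ and $\langle w,D_Tv\rangle=\frac12\langle J_zw,v\rangle_T$. The GN operator $\Psi_T(z)=D_TJ_z$ is therefore symmetric and positive semidefinite. In the complex case $J_z(iz)=0$, and $H_z$ is the orthogonal complement of $iz$.

### 2.2. The LM Method.

For an index set $I$ and $\mu\ge0$, the LM step at $z$ is the solution $s\in H_z$ of

$$(\Psi_I(z)+\mu)s=-D_IR(z).\tag{2.1}$$

Equivalently, $s$ minimizes $\|R(z)+J_zs\|_I^2+2\mu\|s\|^2$. If there are several solutions, we take the one of least norm. For $I=[m]$, this is equation (3.3) of [13] without the conjugate variables. We quote the main result of that paper for comparison only.

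**THEOREM 2.2 (Theorem 4.1 of [13]).** *Consider the Gaussian model with $\|x\|=1$ and $m\ge c_0n\log n$. Use $I=[m]$, with $\mu_k=70000\,n\sqrt{nf(z_k)}$ if $f(z_k)\ge\|z_k\|^2/(900n)$, and $\mu_k=\sqrt{f(z_k)}$ otherwise. With probability at least $1-15e^{-\gamma n}-8/n^2-me^{-1.5n}$, the iterates converge from any $z_0$ with $\mathbf{dist}(z_0,x)\le1/8$. In the first regime the distance contracts by the factor $1-1/(4\mu_k)$. In the second regime*

$$\mathbf{dist}(z_{k+1},x)<(4.28+5.56\sqrt n)\,\mathbf{dist}(z_k,x)^2.$$

### 2.3. Two Probabilistic Tools.

The first tool is [16, Theorem 5.39 and Remark 5.40]. Its proof, by Bernstein's inequality and a net, is the same over $\mathbb C$.

**LEMMA 2.3.** *Let $X_1,\dots,X_N\in\mathbb F^d$ be independent, with $\mathbb EX_rX_r^*=\Sigma$ and sub-Gaussian norms at most $K'$. Put $\eta=(\sqrt d+t)/\sqrt N$, where $t\ge0$. With probability at least $1-2e^{-t^2}$,*

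$$\Big\|\frac1N\sum_rX_rX_r^*-\Sigma\Big\|\le CK'^2\max\{\eta,\eta^2\}.$$

*If $\Sigma=I$, the singular values of the matrix with rows $X_r^*$ then lie within $C_{K'}(\sqrt d+t)$ of $\sqrt N$.*

**LEMMA 2.4 (Theorem 1.1 of [15]).** *If a random vector in $\mathbb R^N$ has independent coordinates with densities at most $K$, its orthogonal projection onto any fixed $d$-dimensional subspace has density at most $(CK)^d$.*

## 3. A Cyclic LM Method.

Fix a partition $[m]=O_1\cup\dots\cup O_B$ with $B\ge2$, chosen independently of the data, and let $I_b=[m]\setminus O_b$. A damping parameter for the index set $I$ is called *admissible* if

$$0\le\mu\le\bar\mu_I(z):=\frac1m\sum_{r\in I}|R_r(z)|.\tag{3.1}$$

The choice $\mu=0$ gives the GN step. The initial point is arbitrary within the balls specified below. In the Gaussian model it can be computed by the following version of the null initialization [4, 17].

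> **Algorithm 1: Initialization**
> 1. Set $\lambda^2=\frac1m\sum_ry_r$ and $S=\{r:y_r\le\lambda^2/4\}$.
> 2. Return an eigenvector $z_0$ of norm $\lambda$ for the smallest eigenvalue of $Y=|S|^{-1}\sum_{r\in S}a_ra_r^*$.

> **Algorithm 2: The cyclic LM method**
>
> Given $z_0$, do the following for $k=0,1,2,\dots$
> 1. Set $z:=z_k$.
> 2. For $b=1,\dots,B$: choose an admissible $\mu$ for $I_b$, solve (2.1) with $I=I_b$, and set $z:=z+s$.
> 3. Set $z_{k+1}:=z$.

For $B=2$, the method alternates between two halves of the data. The same blocks are used in every cycle, so no resampling takes place.

## 4. Analysis of the Cyclic LM Method.

Write $d_k=\mathbf{dist}(z_k,x)/\|x\|$. Our main result is the following.

**THEOREM 4.1.** *Suppose that Assumption 2.1 holds. Let $\delta\in(0,1]$ and assume $|I_b|\ge(\beta+\delta)n$ for every $b$. There are positive constants $c,C,p$, depending only on $\delta,B,K$, and an event of probability at least $1-Ce^{-cn}-Cm^{-3}$ on which the following statements hold for Algorithm 2. They hold simultaneously for all initial points and all admissible damping parameters.*

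*(i) If $d_0\le r_*:=c\Lambda^{-2p}$, then for all $k\ge0$,*

$$d_{k+1}\le C\big(\Lambda\min\{\log m,\ \log(1/d_k)\}\big)^p\,d_k^2,\tag{4.1}$$

$$d_k\le2^{-2^k}.\tag{4.2}$$

*(ii) Consider the Gaussian model with $B=2$, $\delta=1$, $|I_1|,|I_2|\ge m/3$ and $m\ge c_0n$, where $c_0$ is a sufficiently large absolute integer. If $d_0\le1/8$, there is an $l\le C\log\Lambda$ such that $d_l\le r_*$ and*

$$d_k\le0.38\cdot0.85^k\quad(k<l),\qquad d_k\le2^{-2^{k-l}}\quad(k\ge l).\tag{4.3}$$

For any fixed ratio $m/n>\beta$ and large $n$, the size condition holds with a constant number of nearly equal blocks. The dependence on $\Lambda$ is harmless, since surplus measurements can be ignored.

**COROLLARY 4.2.** *In the Gaussian model with $m\ge c_0n$, apply Algorithms 1 and 2 to the first $c_0n$ measurements, with two nearly equal blocks. With probability at least $1-Cn^{-3}$, for every $\varepsilon\in(0,1/2]$, relative error $\varepsilon$ is reached after at most $2\log_2\log_2(1/\varepsilon)+C$ linear systems. Here $C$ is an absolute constant.*

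Compared with Theorem 2.2, the sample size drops from $n\log n$ to $n$. At a constant ratio $m/n$, the linear phase has bounded length, and the quadratic region has constant radius instead of radius $n^{-1/2}$. The Q-quadratic constant in (4.1) is at most polylogarithmic in $n$, instead of $\sqrt n$. The R-quadratic bound (4.2) contains neither the dimension nor a logarithm.

### 4.1. Lemmas for the Proof.

The method commutes with scaling, so we assume $\|x\|=1$ and write $g=Ax$. It also commutes with multiplication of $z$ by a unit scalar. We may thus always write

$$z=x+h,\qquad x^*z\ge0,\qquad \|h\|=\mathbf{dist}(z,x),\qquad \alpha=Ah,\qquad \zeta=g+\alpha.$$

Then $h\in H_x\cap H_z$ and

$$R(z)=J_zh-|\alpha|^2.\tag{4.4}$$

Constants depend only on $\delta,B,K$, and $c,C$ may change from line to line. We may assume that $n$ exceeds a constant, since otherwise the probability bound is vacuous.

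For disjoint $S,T\subset[m]$, define the real subspace

$$E_{b,T,S}=\Psi_{I_b\setminus T}(x)^\dagger\,\operatorname{span}_{\mathbb F}\{a_r:r\in S\},$$

where $\dagger$ denotes the pseudoinverse. Its real dimension is at most $2|S|$. It depends neither on the iterate nor on the vectors $a_r$ with $r\in T$. The first lemma contains all the probability needed for part (i).

**LEMMA 4.3.** *There are constants $\gamma,c_1\in(0,1)$ such that the following hold with probability at least $1-Ce^{-cn}-Cm^{-3}$.*

*(a) $\|Aw\|_{[m]}\le(1+C\Lambda^{-1/2})\|w\|$ for all $w$.*

*(b) $\max_r|g_r|^2\le\gamma^{-1}\log(3m)$, and $\big\||g|^2\mathbf 1_{|g|>t}\big\|_{[m]}\le Ce^{-\gamma t^2/4}$ for all $t\ge0$.*

*(c) If $|S|\le c_1m/\Lambda^2$ and $v\in\mathbb F^m$, there is a $w$ with $Aw=v$ on $S$ and $\|w\|\le2\sqrt\Lambda\,\|v\|_S$.*

*(d) $\|J_xw\|_{I_b\setminus T}\ge c\Lambda^{-1/2}\|w\|$ for all $b$, all $|T|\le2c_1n$ and all $w\in H_x$.*

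*(e) For all $b$, all integers $1\le\nu\le m$, all disjoint $S,T$ of size at most $\nu$, and all $w\in E_{b,T,S}$,*

$$\|Aw\|_T\le C\sqrt{\frac\nu m\log\frac{em}\nu}\;\|w\|.$$

*Proof.* (a) This is Lemma 2.3 with $t=\sqrt n$.

(b) Choose $\gamma$ so that $\mathbb Ee^{6\gamma|g_r|^2}\le2$. The sixth central moment of $\frac1m\sum_re^{\gamma|g_r|^2}$ is at most $Cm^{-3}$. Hence this average is at most $3$ with probability at least $1-Cm^{-3}$. Both assertions follow.

(c) The $n\times|S|$ matrix with columns $a_r$, $r\in S$, has independent isotropic sub-Gaussian rows. If $c_1$ is small, Lemma 2.3 shows that its least singular value is at least $\sqrt n/2$, except with probability $2e^{-cn}$, where $c$ does not depend on $c_1$. With $j=c_1m/\Lambda^2$, the number of sets $S$ is at most $(em/j)^j\le e^{2\sqrt{mj}}=e^{2\sqrt{c_1}n}$. Take a union bound, and let $w$ be the solution of least norm.

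(d) Put $Z_r(w)=\operatorname{Re}(\bar g_ra_r^*w)/|g_r|$, so that $(J_xw)_r=2|g_r|Z_r(w)$. We first show that for a fixed unit $w\in H_x$ and $0<t\le1/2$,

$$\mathbb P(|Z_r(w)|\le t)\le Ct\log^{3/2}(1/t).\tag{4.5}$$

In the real case $|Z_r(w)|=|a_r^\top w|$, and Lemma 2.4 applies directly. In the complex case write $w=\tau x+\sigma v$, where $v$ is a unit vector, $x^*v=0$, and $\tau,\sigma$ are real with $\tau^2+\sigma^2=1$. By Lemma 2.4, the pair $(g_r,a_r^*v)$ has a bounded density on $\mathbb C^2$. Both entries have modulus at most $M=C\sqrt{\log(1/t)}$, except with probability $t$. In the coordinates $g_r=\rho e^{i\phi}$ and $a_r^*v=e^{i\phi}(\xi_1+i\xi_2)$, we have $Z_r(w)=\tau\rho+\sigma\xi_1$. The volume element is $\rho\,d\rho\,d\phi\,d\xi_1d\xi_2$. The remaining event thus has volume at most $CM^3t$, which proves (4.5).

Fix $I'\subset I_b$ of size $\lceil(\beta+\delta)n\rceil\le3n$. Take a $c't$-net of the unit sphere of $H_x$ with at most $(3/(c't))^{\beta n}$ points, where $c'$ is a small constant fixed below. The probability that some net point has $|Z_r|\le t$ for at least $(\beta+\delta/4)n$ indices of $I'$ is at most

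$$\Big(\frac3{c't}\Big)^{\beta n}2^{3n}\big(Ct\log^{3/2}(1/t)\big)^{(\beta+\delta/4)n}.$$

This is at most $e^{-n}$ once $t$ is a sufficiently small constant. Outside this event, each net point has $|Z_r|>t$ for at least $3\delta n/4$ indices of $I'$.

By Lemma 2.3, the rows in $I'$ form a matrix of norm at most $C\sqrt n$, except with probability $2e^{-n}$. We choose $c'$, independently of $t$, so that $\|w-w'\|\le c't$ then implies $|a_r^*(w-w')|\le t/2$ for all but $\delta n/4$ indices of $I'$. Consequently, every unit $w\in H_x$ has $|Z_r(w)|\ge t/2$ for at least $\delta n/2$ indices of $I'$.

Since $g_r$ has a bounded density, there is a constant $t_1>0$ such that at most $\delta n/8$ indices of $I'$ have $|g_r|<t_1$, except with probability $e^{-cn}$. If $2c_1\le\delta/4$, at least $\delta n/8$ indices outside $T$ therefore satisfy $|(J_xw)_r|\ge tt_1$. This gives (d).

(e) Put $\ell=\log(em/\nu)$ and condition on the rows outside $T$. The $\mathbb F$-span of $E_{b,T,S}$ is then a fixed space of dimension at most $2\nu$. Apply Lemma 2.3 to the rows in $T$, restricted to this space, with $t^2=6\nu\ell$. The stated bound fails with probability at most $2e^{-6\nu\ell}$. There are at most $e^{2\nu\ell}$ pairs $(S,T)$, and $\nu\ell\ge\log(em)$. Summing over $b$ and $\nu$ gives at most $2Bm^{-3}$. □

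We now work on the event of Lemma 4.3. The Jacobian $J_z$ can have very long rows. The next two lemmas show that data placed on such a row count only after division by its weight.

**LEMMA 4.4.** *If $\|z\|\le2$ and $v\in\mathbb R^m$, there is a $w\in H_z$ with*

$$\|w\|+\|J_zw-v\|_{[m]}\le C\Lambda^{3/2}\Big\|\frac v{1+|\zeta|}\Big\|_{[m]}.$$

*Proof.* Let $V$ denote the norm on the right. Put $S=\{r:|\zeta_r|>t\}$ with $t=C\Lambda\ge1$. By (a), $|S|\le c_1m/\Lambda^2$. By (c), there is a $w$ with $a_r^*w=v_r\zeta_r/(2|\zeta_r|^2)$ on $S$ and $\|w\|\le2\sqrt\Lambda\,V$. Then $J_zw=v$ on $S$, and

$$\|J_zw-v\|_{[m]\setminus S}\le2t\|Aw\|_{[m]}+(1+t)V.$$

Projecting $w$ onto $H_z$ does not change $J_zw$. □

**LEMMA 4.5.** *Let $\|h\|\le c/\Lambda$, $0\le\mu\le1$, and $Q=I_b\setminus T$ with $|T|\le c_1n$. For $v\in\mathbb R^m$ and $q\in H_z$, the equation*

$$D_Q(J_zw-v)+\mu w=q$$

*has a unique solution $w\in H_z$. It satisfies*

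$$\|w\|+\|J_zw-v\|_Q\le C\Lambda^{5/2}\Big(\Big\|\frac v{1+|\zeta|}\Big\|_Q+\|q\|\Big).$$

*Proof.* Let $P$ be the orthogonal projection onto $H_x$. For $w\in H_z$, we have $J_xw=J_xPw$ and

$$\|w-Pw\|=|\operatorname{Im}(x^*w)|=|\operatorname{Im}(h^*w)|\le\|h\|\|w\|.\tag{4.6}$$

By (a), the set $S=\{r:|\alpha_r|>C\sqrt\Lambda\|h\|\}$ has at most $c_1n$ elements. Apply (d) with $T\cup S$ to obtain

$$\|J_zw\|_Q\ge\|J_xw\|_{Q\setminus S}-C\sqrt\Lambda\|h\|\|w\|\ge c\Lambda^{-1/2}\|w\|,\qquad w\in H_z.\tag{4.7}$$

This proves existence and uniqueness.

We may assume $v=0$ outside $Q$. Let $w_0$ be given by Lemma 4.4, and put $v_0=v-J_zw_0$ and $w_1=w-w_0$. Then $D_Q(J_zw_1-v_0)+\mu w_1=q-\mu w_0$. Taking the inner product with $w_1$ and using (4.7) gives

$$\|J_zw_1\|_Q\le\|v_0\|_Q+C\sqrt\Lambda\,(\|q\|+\|w_0\|).$$

The conclusion follows from Lemma 4.4 and (4.7). □

To study one cycle, fix a scale $\epsilon>0$ and put

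$$\nu=\lceil m\epsilon^2\rceil,\qquad \kappa=\sqrt{\nu/m}\ge\epsilon,\qquad \ell=\log(em/\nu).$$

We write $X\lesssim X'$ if $X\le C(\Lambda\ell)^pX'$ for constants $C,p$. These constants may increase from line to line, but only a number of times bounded in terms of $B$. We call $\epsilon$ *small* if $\epsilon\le c\Lambda^{-p'}$ for suitable constants $c,p'$. Since $\ell\le\log(e/\epsilon^2)$, we can choose them so that $\nu\le c_1n$, and so that each quantity bounded below by a relation $\lesssim\epsilon$ is less than any prescribed constant multiple of $1/\Lambda$.

If $|\alpha_r|\ge2|g_r|$, then $|\zeta_r|\ge|\alpha_r|/2$. Treating the case $|\alpha_r|<2|g_r|$ directly, we find for $t\ge1$ that

$$\frac{|\alpha_r|^2}{1+|\zeta_r|}\le2t|\alpha_r|+4|g_r|^2\mathbf 1_{|g_r|>t}.$$

Take $t^2=4\ell/\gamma$ and use (b). If $\nu=1$, the last term vanishes. If $\nu\ge2$, its norm is at most $C\nu/m\le2C\epsilon^2$. Hence, for every $T\subset[m]$,

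$$\Big\|\frac{|\alpha|^2}{1+|\zeta|}\Big\|_T\lesssim\|\alpha\|_T+\epsilon^2.\tag{4.8}$$

The next lemma is the central estimate. By (4.10), the new error can be concentrated on a few measurements only if the old error was concentrated there and the step used those measurements.

**LEMMA 4.6.** *Let $\epsilon$ be small and $\|h\|\lesssim\epsilon$. Take an admissible LM step with $I=I_b$, and let $h_+$ be the new error after aligning the phase. Then*

$$\|h_+\|\lesssim\Big\|\frac{|\alpha|^2}{1+|\zeta|}\Big\|_I+\epsilon^2\lesssim\epsilon,\tag{4.9}$$

$$\|Ah_+\|_T\lesssim\kappa\epsilon+\|\alpha\|_{T\cap I}\qquad\text{for all }|T|\le\nu.\tag{4.10}$$

*Proof.* By (3.1) and (a), $\mu\le\|\alpha\|_{[m]}(\|\zeta\|_{[m]}+\|g\|_{[m]})\lesssim\epsilon$. Put $h'=h+s\in H_z$. By (4.4), the LM equation reads

$$D_I(J_zh'-|\alpha|^2)+\mu h'=\mu h.\tag{4.11}$$

Lemma 4.5 and (4.8) give (4.9), since $\|h_+\|\le\|h'\|$. By (4.6), the argument of $x^*(x+h')$ has modulus at most $C\|h\|\|h'\|$. Thus $\|h_+-h'\|\lesssim\epsilon^2\le\kappa\epsilon$, and it suffices to prove (4.10) for $h'$.

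1\) *Omitting $T$.* Let $Q=I\setminus T$, and let $u\in H_z$ solve (4.11) with $Q$ in place of $I$, for the same $z$ and $\mu$. Put $\rho=J_zu-|\alpha|^2$. Lemma 4.5 and (4.8) give

$$\|u\|+\|\rho\|_Q\lesssim\epsilon.\tag{4.12}$$

Write $\rho=J_xu+\chi$, where $\chi=2\operatorname{Re}(\bar\alpha\,Au)-|\alpha|^2$, and let $\Psi=\Psi_Q(x)$. Substituting $\zeta=g+\alpha$ into $D_Q\rho=\mu(h-u)$ yields

$$\Psi u=-\frac1m\sum_{r\in Q}(\chi_rg_r+\rho_r\alpha_r)a_r+\mu(h-u).$$

For $S\subset Q$ define

$$u_S=-\Psi^\dagger\,\frac1m\sum_{r\in S}(\chi_rg_r+\rho_r\alpha_r)a_r\ \in\ E_{b,T,S}.$$

By (d), $\Psi^\dagger\Psi=P$ and $\|\Psi^\dagger\|\le C\Lambda$. Together with (4.6) and (4.12), this shows that

$$\|u-u_Q\|\lesssim\epsilon^2.\tag{4.13}$$

Put $v=|\chi|+|\rho\alpha|$. We claim that

$$\frac1m\sum_{r\in Q}v_r\lesssim\epsilon^2,\qquad \|u_S\|\lesssim\|v\|_S\quad(S\subset Q).\tag{4.14}$$

The first bound follows from the Cauchy-Schwarz inequality, (a) and (4.12). For the second, (a) gives $\|\frac1m\sum_S\rho_r\alpha_ra_r\|\le C\|\rho\alpha\|_S$. The vector $w=\Psi^\dagger\frac1m\sum_S\chi_rg_ra_r$ belongs to $H_x$ and satisfies $\|J_xw\|_Q^2=\langle J_xw,\chi\rangle_S$. Hence $\|J_xw\|_Q\le\|\chi\|_S$, and (d) gives $\|w\|\lesssim\|\chi\|_S$. This proves (4.14).

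2\) *Sorting.* Order $Q$ by decreasing $v_r$ and cut it into consecutive sets $S_0,S_1,\dots$ of size $\nu$, the last possibly smaller. Each entry of $v$ on $S_j$, $j\ge1$, is at most the average over $S_{j-1}$. Therefore

$$\sum_{j\ge1}\|u_{S_j}\|\lesssim\sum_{j\ge1}\|v\|_{S_j}\le\frac1\kappa\cdot\frac1m\sum_{r\in Q}v_r\lesssim\frac{\epsilon^2}\kappa\le\epsilon.$$

Since $u_{S_0}=u_Q-\sum_{j\ge1}u_{S_j}$, (4.12) and (4.13) also give $\|u_{S_0}\|\lesssim\epsilon$. Now apply (e) to each $u_{S_j}$ and (a) to $u-u_Q$:

$$\|Au\|_T\lesssim\kappa\sum_{j\ge0}\|u_{S_j}\|+\epsilon^2\lesssim\kappa\epsilon.\tag{4.15}$$

3\) *Restoring $T$.* Subtracting the equations for $h'$ and $u$ shows that $w=h'-u$ solves

$$D_I(J_zw+\rho\mathbf 1_T)+\mu w=0.$$

We have $|\rho|\le2|\zeta||Au|+|\alpha|^2$. Lemma 4.5, (4.8) and (4.15) therefore imply

$$\|h'-u\|\lesssim\Big\|\frac\rho{1+|\zeta|}\Big\|_{T\cap I}\lesssim\kappa\epsilon+\|\alpha\|_{T\cap I}.$$

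Finally, $\|Ah'\|_T\le\|Au\|_T+C\|h'-u\|$, which proves (4.10). □

For part (ii) we need contraction at a constant distance from $x$. In the Gaussian model, every Hermitian matrix $M$ satisfies

$$\mathbb E(a_r^*Ma_r)^2=\|M\|_G^2:=\|M\|_F^2+(\operatorname{tr}M)^2.$$

We measure progress by $F(z)=\|zz^*-xx^*\|_G$. The next lemma is stated for all the data and will be applied to each half.

**LEMMA 4.7.** *Consider the Gaussian model. Fix $\theta\ge1$, and let $\Lambda$ be sufficiently large in terms of $\theta$. With probability at least $1-Ce^{-cn}-Cm^{-3}$, every admissible LM step with $I=[m]$ satisfies*

$$F(z+s)\le0.92\,F(z)$$

*whenever $F(z)\le0.38$ and $\|h\|\ge\Lambda^{-\theta}$. Moreover, $F(z)\le0.38$ implies $\|h\|\le F(z)$.*

*Proof.* 1) *Geometry.* Put $\tau=x^*h\in\mathbb R$, $\sigma=\|z\|^2-1$ and $\omega=\|h-\tau x\|$. Let $N=\frac12\|xh^*+hx^*\|_G$ and $F=F(z)$. Direct calculation gives

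$$F^2=2(\sigma^2+\omega^2),\qquad 2N^2=\omega^2+4\tau^2\ge\|h\|^2,\qquad (1+\tau)^2=1+\sigma-\omega^2.$$

Since $\sigma^2+\omega^2\le0.0722$, we have $\omega\le0.27$ and $|\sigma|+\omega^2\le0.27$. Hence $1+\tau\ge0.854$, and

$$2|\tau|=\frac{2|\sigma-\omega^2|}{2+\tau}\le1.08\,(|\sigma|+0.27\omega).$$

By the Cauchy-Schwarz inequality, $4\tau^2\le1.49\sigma^2+0.41\omega^2$. It follows that

$$\|h\|^2\le2N^2\le\tfrac34F^2,\qquad \sqrt2N\le\tfrac13,\qquad 0.73\le\|z\|^2\le1.27.\tag{4.16}$$

2\) *Concentration.* Let $\eta>0$ be a small absolute constant. We use Lemma 4.3(a)-(c), and hence Lemma 4.4, together with two further events. The first is

$$\frac1m\sum_r(a_r^*Ma_r)^2\ge(1-\eta)\|M\|_G^2\quad\text{for all Hermitian }M\text{ of rank at most }3.\tag{4.17}$$

To prove it, normalize $\|M\|_G=1$ and put $\varphi(t)=\min\{t^2,L^2\}$. The fourth moment of $a_r^*Ma_r$ is bounded, so $\mathbb E\varphi(a_r^*Ma_r)\ge1-\eta/3$ for a constant $L$. By Hoeffding's inequality, the empirical mean is at least $1-2\eta/3$, except with probability $e^{-cm}$. The spectral decomposition provides a Frobenius net of these matrices, of any fixed mesh, with $e^{Cn}$ points. The function $\varphi$ is $2L$-Lipschitz, and (a) gives $\frac1m\sum_r|a_r^*(M-M')a_r|\le C\|M-M'\|_F$ for differences of rank at most $6$. A union bound proves (4.17) for large $\Lambda$.

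For the second event, put $t=\Lambda^{1/8}$. Apply Lemma 2.3 to the vectors $2g_ra_r\mathbf 1_{|g_r|\le t}$, viewed in $\mathbb R^{2n}$, whose sub-Gaussian norms are at most $Ct$. With probability at least $1-2e^{-n}$, uniformly in $h$,

$$\big\|\mathbf 1_{|g|\le t}J_xh\big\|_{[m]}^2\le4N^2+C\Lambda^{-1/4}\|h\|^2\le4(1+\eta)N^2.\tag{4.18}$$

3\) *Comparison with half of the ideal step.* By (4.4), $R(z)-\frac12J_zh=\frac12J_xh$. The vector $v=\frac12\mathbf 1_{|g|>t}J_xh$ satisfies

$$\frac{|v|}{1+|\zeta|}\le\frac{|g|(|\zeta|+|g|)}{1+|\zeta|}\mathbf 1_{|g|>t}\le|g|^2\mathbf 1_{|g|>t}.$$

By Lemma 4.4 and (b), there is a $w_0\in H_z$ with

$$\|w_0\|+\|J_zw_0-v\|_{[m]}\le C\Lambda^{3/2}e^{-\gamma\Lambda^{1/4}/4}\le\eta\Lambda^{-\theta}\le\eta\|h\|.$$

Put $s_0=-h/2-w_0\in H_z$. By (4.16) and (4.18),

$$\|R(z)+J_zs_0\|_{[m]}^2\le(1+C\eta)N^2,\qquad 2\|s_0\|^2\le(1+C\eta)N^2.$$

The nuclear norm of $zz^*-xx^*$ is at most $\sqrt2F$. Hence (a) and (3.1) give $\mu\le(1+\eta)\sqrt2F\le0.54$.

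Expand the quadratic LM objective around its minimizer $s$, and use $\|s\|^2+\|s-s_0\|^2\ge\|s_0\|^2/2$. This gives

$$\|R(z)+J_zs\|_{[m]}^2+\|J_z(s-s_0)\|_{[m]}^2\le\|R(z)+J_zs_0\|_{[m]}^2+\mu\|s_0\|^2\le1.27(1+C\eta)N^2.$$

Define $\xi\ge0$ by $\xi N=\|zz^*-xx^*+zs^*+sz^*\|_G$. For $w\in H_z$ we have $\|zw^*+wz^*\|_G^2\ge2\|z\|^2\|w\|^2$. Applying (4.17) to both terms on the left, with $\eta$ small, we obtain

$$\xi^2N^2+2\|z\|^2\|s-s_0\|^2\le1.28N^2.$$

Now $F(z+s)\le\xi N+\sqrt2\|s\|^2$ and $\|s\|^2\le2\|s_0\|^2+2\|s-s_0\|^2$. By (4.16),

$$\frac{F(z+s)}N\le\xi+\frac13\Big(1.01+\frac{1.28-\xi^2}{0.73}\Big)<1.5.$$

Since $N\le\sqrt{3/8}\,F$ and $1.5\sqrt{3/8}<0.92$, the lemma follows. □

### 4.2. Proof of Theorem 4.1.

1\) *Proof of (4.1).* If $d_k=0$, all later steps vanish. Otherwise suppose that $\epsilon=d_k$ is small, and let $h^0,\dots,h^B$ be the aligned errors during the next cycle. By (4.9), $\|h^b\|\lesssim\epsilon$ for all $b$. We claim that

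$$\|Ah^b\|_T\lesssim\kappa\epsilon\qquad\text{for all }T\subset O_1\cup\dots\cup O_b\text{ with }|T|\le\nu.\tag{4.19}$$

This is trivial for $b=0$. If $T\subset O_1\cup\dots\cup O_b$, then $T\cap I_b\subset O_1\cup\dots\cup O_{b-1}$. So (4.19) follows from (4.10) by induction.

The last step uses $I_B=O_1\cup\dots\cup O_{B-1}$. Let $\alpha=Ah^{B-1}$, and let $T$ index the $\nu$ largest values of $|\alpha_r|$ in $I_B$. By (4.19), $\|\alpha\|_T\lesssim\kappa\epsilon$. Hence

$$|\alpha_r|\le\|\alpha\|_T/\kappa\lesssim\epsilon\qquad(r\in I_B\setminus T).$$

If $\nu=1$, this bound also holds on $T$. If $\nu\ge2$, then $\kappa\le\sqrt2\epsilon$, and we use (4.8) on $T$. In both cases

$$\Big\|\frac{|\alpha|^2}{1+|\zeta|}\Big\|_{I_B}\lesssim\epsilon^2.$$

By (4.9), $d_{k+1}=\|h^B\|\lesssim\epsilon^2$. Since $\ell\le3\min\{\log m,\log(1/\epsilon)\}$, this is (4.1). We enlarge $p$ and decrease $c$ so that every $\epsilon\le r_*=c\Lambda^{-2p}$ is small.

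2\) *Proof of (4.2).* For small $c$, the function $\psi(t)=C(\Lambda\log(1/t))^pt^2$ is increasing on $(0,r_*]$. Put $t_k=2r_*2^{-2^k-pk}$, so that $t_0=r_*$. Since $\log(1/t_k)\le C2^k\log(1/r_*)$,

$$\frac{\psi(t_k)}{t_{k+1}}\le C\big(\Lambda\log(1/r_*)\big)^pr_*\le C\Lambda^p\sqrt{r_*}\le1,$$

after decreasing $c$ once more. Induction gives $d_k\le t_k\le\min\{r_*,2^{-2^k}\}$. In particular, step 1 applies in every cycle. This proves (i).

3\) *Proof of (ii).* Choose an absolute $\theta$ large enough, and then $c_0$ large enough, that $\epsilon_0=\Lambda^{-\theta}\le r_*$ and that any single step from distance at most $\epsilon_0$ ends within distance $r_*$. This is possible by (4.9) with $\epsilon=\epsilon_0$.

Multiplying (2.1) and (3.1) by $m/|I_b|$ shows that a step on $I_b$ is an admissible full-data step for that half. Apply Lemma 4.7 to each half with exponent $\theta+1$. For large $c_0$ we have $(|I_b|/n)^{-\theta-1}\le\epsilon_0$. Thus every step from a point with $F\le0.38$ and distance at least $\epsilon_0$ multiplies $F$ by at most $0.92$.

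Initially, $F(z_0)\le\sqrt2(2d_0+d_0^2)<0.38$. Let $l$ be the first index with $d_l\le r_*$, with $l=\infty$ if there is none. For $k<l$, none of the $2k$ steps leading to $z_k$ can have started within distance $\epsilon_0$. Hence

$$d_k\le F(z_k)\le0.38\cdot0.92^{2k}\le0.38\cdot0.85^k.$$

Because $d_k>r_*$ for $k<l$, this forces $l\le C\log\Lambda$. Part (i), applied from $z_l$, completes the proof. □

*Proof of Corollary 4.2.* We may take $m=c_0n$ and $\|x\|=1$. It suffices to show that Algorithm 1 gives $d_0\le1/8$. With probability at least $1-Ce^{-cn}$, we have $|\lambda^2-1|\le C\Lambda^{-1/2}\le1/2$ and $|S|\ge m/10$, because $\mathbb P(y_r\le1/8)>0.11$. Then $x^*Yx\le3/8$.

Write $a_r=\bar g_rx+a_r'$, where $a_r'$ is standard Gaussian in the complex orthogonal complement of $x$ and independent of $g$. Condition on $g$. By Lemma 2.3, the compression of $Y$ to this complement is within $C\Lambda^{-1/2}$ of the identity. The off-diagonal block $|S|^{-1}\sum_Sg_ra_r'$ is Gaussian with covariance at most $|S|^{-1}I$, so its norm is at most $C\Lambda^{-1/2}$. Both bounds hold except with probability $Ce^{-cn}$. The Davis-Kahan theorem now gives $d_0\le C\Lambda^{-1/2}\le1/8$. □

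## 5. Analysis of the Inexact Method.

The local result does not require exact solutions of (2.1).

**THEOREM 5.1.** *Theorem 4.1(i) remains true, with different constants, if each step is any $s\in H_z$ such that*

$$\|(\Psi_I(z)+\mu)s+D_IR(z)\|\le\bar\mu_I(z)^2/\|z\|.$$

*Proof.* In the setting of Lemma 4.6, the right-hand side is $\lesssim\epsilon^2$. Lemma 4.5 with $v=0$ shows that $s$ differs from the exact step by $\lesssim\epsilon^2\le\kappa\epsilon$. The phase alignment again changes the error by $\lesssim\epsilon^2$, because $h+s\in H_z$. Hence (4.9) and (4.10) still hold, and steps 1 and 2 of Section 4.2 are unchanged. □

## 6. Two Lower Bounds.

We first show that the full-data method cannot satisfy (4.2) on a ball of fixed radius. The range of $m$ includes both $m\asymp n$ and $m\asymp n\log n$.

**PROPOSITION 6.1.** *Consider the Gaussian model with $\|x\|=1$ and $2n\le m\le n^{4/3}$. Fix $\epsilon\in(0,1/8]$, and let $n$ be large in terms of $\epsilon$. With probability at least $1-n^{-2}$, the point $z_0=x+\epsilon a_1/\|a_1\|$ has the following property. For LM steps with $I=[m]$ and arbitrary $\mu_j\ge0$,*

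$$\mathbf{dist}(z_k,x)\ge3^{-k}\epsilon/4$$

*whenever $k\le(\log n)/25$ and $\|z_j\|\le2$ for all $j<k$.*

*Proof.* With the stated probability, Lemma 4.3(a) holds and

$$\tfrac12\sqrt n\le\|a_r\|\le2\sqrt n,\qquad |g_r|\le C\sqrt{\log m}\quad(r\ge1),\qquad |a_1^*a_r|\le C\sqrt{\log m}\,\|a_1\|\quad(r\ge2).$$

We claim that $\|z\|\le2$ and $|\zeta_1|\ge n^{0.45}$ imply $|a_1^*(z+s)|\ge|\zeta_1|/3$. Suppose not, and put $\rho=R(z)+J_zs$. Then $\operatorname{Re}(\bar\zeta_1a_1^*s)<0$ and

$$\rho_1=2\operatorname{Re}\big(\bar\zeta_1a_1^*(z+s)\big)-|\zeta_1|^2-y_1\le-|\zeta_1|^2/3.$$

Comparison with the zero step gives $\|\rho\|_{[m]}\le\|R(z)\|_{[m]}\le C\sqrt n$. Take the inner product of $D_{[m]}\rho+\mu s=0$ with $\zeta_1a_1$. The first measurement and the damping term both contribute nonpositive amounts, so

$$\frac{|\zeta_1|^4\|a_1\|^2}{3m}\le\frac{|\zeta_1|}m\sum_{r\ge2}|\rho_r||\zeta_r||a_1^*a_r|\le C|\zeta_1|\,\|a_1\|\sqrt{n\log m}.$$

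Thus $|\zeta_1|^3\le Cm\sqrt{\log m}<n^{1.35}$ for large $n$, a contradiction.

Initially $|a_1^*z_0|\ge\epsilon\|a_1\|/2$. For $j\le(\log n)/25$, we have $3^{-j}\epsilon\|a_1\|/2\ge n^{0.45}$. Induction gives $|a_1^*z_k|\ge3^{-k}\epsilon\|a_1\|/2$. Finally, $\mathbf{dist}(z_k,x)\ge(|a_1^*z_k|-|g_1|)/\|a_1\|$. □

The usual dimension count shows that the ratio $\beta$ in Theorem 4.1(i) is sharp.

**PROPOSITION 6.2.** *Under Assumption 2.1, if $m\le\beta(n-1)$, then almost surely there are exact solutions of (1.1) at arbitrarily small positive distance from $x$. Each of them is a fixed point of Algorithm 2.*

*Proof.* Let $\|x\|=1$. The map $h\mapsto R(x+h)$ on $H_x$ has derivative $J_x$ at $0$. The Gram determinant of its rows is a polynomial in the real coordinates of $A$. It is nonzero when $a_r=x+v_r$, where the $v_r$ are linearly independent over $\mathbb R$ and $x^*v_r=0$. So $J_x$ has rank $m$ almost surely. Since $\dim H_x=\beta(n-1)+1>m$, the zero set is a manifold of positive dimension near $0$. For small $h\in H_x$, we have $\mathbf{dist}(x+h,x)=\|h\|$. □

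## 7. Conclusion and future work.

For a fixed signal and a bounded sampling ratio, omitting the data blocks in turn gives the LM method an R-quadratic rate that is free of the dimension. Under Assumption 2.1, this holds locally down to the sampling ratio at which the signal stops being locally unique. In the Gaussian model with $O(n)$ measurements, it holds after a bounded number of cycles from any point of relative error at most $1/8$.

Several questions remain. We do not provide an initial point near the critical ratio, and the constants $c_0$ and $p$ are not optimized. We do not know whether the logarithm in (4.1) can be removed, or whether one event can serve all signals. Lemma 4.3(e) uses the independence of the rows, so coded diffraction patterns would need a different argument. The practical performance of the method has not been tested here.
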